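# Persistence thresholds for causal discovery with noisy context labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Popescu et al. (2026) learn context-specific causal graphs of a time series from the windows of length $w$ in which an observed context is constant. We determine how far this use of persistence extends when the labels of a binary context are flipped independently at a known rate. The task is to detect a linear Gaussian link of fixed strength in the constant windows, assuming stationarity and a variance bound but no sparsity. As $w\to\infty$, there are two sharp thresholds. A trajectory of length $O(w^2)$ suffices if constant windows cover a fixed share above one half of the time spent in the context. It also suffices if every context run lasts at least $\beta\log w$ steps with $\beta>1/D$, where $D$ is the Kullback–Leibler divergence between the two label distributions. Strictly below both thresholds, the optimal length is $\exp(w^{\rho(\beta)+o(1)})$, for an explicit exponent that falls from $1/3$ to $0$. The lower bound holds for a known exogenous Markov context, while the upper bounds allow endogenous contexts with lagged feedback.

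---

When a mechanism depends on the last $w$ values of a context variable, the number of possible causal graphs is exponential in $w$. Popescu et al. (2026) call this *context explosion* and give two remedies. SAC-PCMCI$^+$ assumes *sparsity*: each variable has at most one context parent. PAC-PCMCI$^+$ assumes *persistence*: a fraction $\delta$ of all windows is constant, which leaves about $\delta N$ samples for the graph of that context.

Their guarantees require exact context labels, although labels often come from proxies or detection procedures. Their experiments with short windows show robustness to flipped labels (their App. J.6). We ask whether any method can turn this robustness into a guarantee. Masking cannot do so efficiently: at flip rate $\Delta$, a window looks constantly equal to a given value with probability at most $(1-\Delta)^w$.

Our contributions, for the model of Sec. 2, are: (1) sharp thresholds in the share of constant windows and in the minimal run length, (2) matching bounds on the exponent of the sample size below these thresholds, (3) a proof that checking persistence has the same cost when runs can be short, however common constant windows are, and (4) a proof that the link test remains polynomial under sparsity.

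## 1. Related Work

**Context-specific causal discovery** Günther et al. (2024) treat endogenous contexts for i.i.d. data, and Popescu et al. (2026) extend their method to time series. Both prove soundness with oracle tests and exact labels. Saggioro et al. (2020) and Hulsman et al. (2026) study hidden regimes, and Pambukyan & Nersisyan (2026) study how well a sliding window decodes the current regime. In our problem, an entire window of uncertain values selects the mechanism.

**Population recovery** The closest mathematical work concerns estimating the probability of $0^w$ from independent strings with flipped bits. Polyanskiy et al. (2017) and De et al. (2017) show that $\exp(\Theta(w^{1/3}))$ strings are necessary and sufficient at small fixed accuracy. The exponent $1/3$ is theirs.

**Tools** We use the Chebyshev approximation of OR (Nisan & Szegedy, 1994) and a variant of its dual witness on the squares (Špalek, 2008; Bun & Thaler, 2013). Guarding a polynomial estimator by a test on separate data follows Cai & Low (2011), and counting exceedances follows Donoho & Jin (2004). The length $(\log w)/D$ is the classical threshold at which a single run stands out from noise (Erdős & Rényi, 1970).

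**Positioning this work** To our knowledge, the exponent curve under a run-length constraint and the threshold at one half are new. So is the realization of the lower bound by a single stationary trajectory with maximal lag $w-1$. Sec. 3 explains why the results for independent strings do not transfer directly.

## 2. Preliminaries

Let $(C_t,X_t,Y_t)$ be stationary with $C_t\in\{0,1\}$, and let $w=\tau_{\max}+1$. Write $W_t=(C_{t-w+1},\dots,C_t)$ and $I_t=\mathbb 1\{W_t=0^w\}$. We observe $(\tilde C_t,X_t,Y_t)_{t=1}^N$. The **label** $\tilde C_t$ is $C_t$ flipped with probability $\Delta\in(0,1/2)$, independently of everything else. Thus $\hat C_t=(\tilde C_t-\Delta)/(1-2\Delta)$ is unbiased for $C_t$.

**Assumption 1** (Persistence)**.** $\mathbb P(I_t=1)\ge\delta$ and $\mathbb P(C_t=0)\le\alpha$, where $0<\delta<\alpha\le1$.

**Assumption 2** (Run length)**.** Every maximal constant run of $C$ has length at least $L$. The case $L=1$ is no restriction.

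**Assumption 3** (Stable frequencies)**.** For all $n$, both $\sum_{t=1}^nI_t$ and $\sum_{t=1}^nC_t$ have variance at most $w^2n$.

**Assumption 4** (Link)**.** Each $X_t$ has marginal law $\mathcal N(0,1)$. On $\{I_t=1\}$,
$$Y_t=\theta X_{t-1}+\eta_t,$$
where $\eta_t\sim\mathcal N(0,1)$ is independent of $\mathcal G_t=\sigma(C_{\le t},X_{<t},Y_{<t})$.

The mechanism of $Y_t$ in other windows is arbitrary, and the context may depend on the past of $X$ and $Y$. The graph of the constant context $0$ contains $X_{t-1}\to Y_t$ exactly when $\theta\neq0$.

**Definition 2.1** (Sample complexity)**.** $N^*$ is the least $N$ for which some test separates $\theta=0$ from $|\theta|\ge\epsilon$, with error probability at most $1/10$ in every model satisfying Asm. 1–4. The test may be randomized and knows $w,L,\Delta,\delta,\alpha,\epsilon$.

We fix $\Delta,\delta,\alpha$ and $\epsilon>0$, and let $w\to\infty$ with $L/\log w\to\beta\in[0,\infty)$. Logarithms are natural, and constants may depend on the fixed parameters. With exact labels, $O(w^2)$ steps suffice (Lemma B.1).

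## 3. Challenges

*Example* 3.1 (A faulty gate sensor). In the dam example of Popescu et al., suppose that some closed periods are uninterrupted, while others contain brief openings. Rainfall affects the downstream level in only one kind of period. The data reveal when the link is active. The difficulty is to tell which kind of period is uninterrupted, because brief openings resemble sensor errors.

**Overlapping windows** A long period gives many observations of the same mechanism. If uninterrupted periods form a majority, their mechanism can be identified without detecting any brief opening. A lower bound must therefore make the two kinds of period equally frequent and equally long.

**Finite memory** A context with maximal lag $w-1$ has no clock left after a constant window. We therefore cannot simply concatenate hard instances of population recovery on a fixed grid. Instead, we need a process with an interruption in every window that imitates one whose interruptions are rare and arrive after geometric waiting times.

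## 4. Testing a link with noisy labels

We replace the mask $I_t$ by a signed weight $H_t$ with approximately the right conditional mean. We then threshold
$$\Big|\frac1n\sum_tH_tZ_t\Big|,\qquad Z_t=\operatorname{sign}(X_{t-1}Y_t).$$
The weight uses a polynomial $q$ with $q(0)=1$ that is small on $[1,n_0]$. A separate check rejects windows with more than $n_0$ true ones. App. B.2 gives the parameters.

**Algorithm 1** (Weight of one window)

1. Mark each interval of length $L$ in the window independently with probability $\gamma/L$. A marked interval that meets no other is a *probe*.
2. A probe *fires* if at least $yL$ of its labels are $1$. Let $\nu_0$ be the firing probability of an all-zero interval.
3. If there are $R$ probes and more than $R\nu_0+d$ fire, return $0$.
4. Otherwise, use the labels outside the probes to return an unbiased estimate of $q(n')$, where $n'$ counts the true ones outside the probes.

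## 5. Theoretical results

Define
$$\psi(s)=\log\!\left(\frac{(1-\Delta)^{1+s}}{\Delta^{s}}+\frac{\Delta^{1+s}}{(1-\Delta)^{s}}\right),\qquad \rho(\beta)=\max_{0\le s\le1}\frac{s-\beta\psi(s)}{1+2s}.$$
Here $\psi(s)/s$ is the Rényi divergence of order $1+s$ between the two label distributions. The function $\psi$ is convex, with $\psi(0)=0$ and
$$\psi'(0)=D:=(1-2\Delta)\log\frac{1-\Delta}{\Delta}.$$
Hence $\rho(0)=1/3$, and $\rho(\beta)>0$ exactly when $\beta D<1$.

**Theorem 5.1** (Two thresholds)**.** *Under Asm. 1–4:*

*(a) If $\delta>\alpha/2$ or $\beta D>1$, then $N^*=O(w^2)$.*

*(b) If $\delta<\alpha/2$ and $\beta D<1$, then $N^*=\exp\big(w^{\rho(\beta)+o(1)}\big)$.*

*The lower bound in (b) already holds for deciding between two known structural causal models (SCMs) on $C,X,Y$. They share one exogenous context, a Markov chain of order at most $w-1$ with mixing time $O(w)$. For fixed $L$, the lower bound is $\exp(cw^{1/3})$ with $c>0$.*

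For example, suppose that context $0$ holds at most half of the time and $L=1$. If 26% of all windows are guaranteed to equal $0^w$, the cost is polynomial. If only 24% are, it is $\exp(w^{1/3+o(1)})$ at every fixed flip rate.

**Theorem 5.2** (Testability of persistence)**.** *Consider stationary contexts satisfying Asm. 2–3 and $\mathbb P(C_t=0)\le\alpha$, and any $0<\delta<\alpha$. Deciding from the labels between $\mathbb P(I_t=1)=0$ and $\mathbb P(I_t=1)\ge\delta$, with error at most $1/10$, has sample complexity $\exp(w^{\rho(\beta)+o(1)})$ if $\beta D<1$, and $O(w^2)$ if $\beta D>1$.*

Thus, for $\delta>\alpha/2$ and $\beta D<1$, persistence can be exploited at polynomial cost but cannot be verified at polynomial cost.

**Proposition 5.3** (Sparsity tolerates noise)**.** *Suppose, in addition to Asm. 1–4, that $Y_t=f(C_{t-\tau})X_{t-1}+\eta_t$ for an unknown function $f$ and an unknown lag $0\le\tau<w$. Then $O(w^2)$ steps suffice for every fixed $\delta>0$, even if $L=1$.*

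App. A proves the lower bounds, and App. B proves the upper bounds.

## 6. Discussion and conclusion

**Summary** Popescu et al. suggest two diagnostics for persistence: the shortest run and the share of constant windows. Under label noise, each has its own threshold. Runs of order $\log w$ suffice, far shorter than the window. Without long runs or sparsity, a fixed share below one half does not give any method a polynomial guarantee.

**Limitations** The results concern one link, a binary context and independent flips of known rate. They are worst-case and asymptotic, with large constants, so they do not conflict with experiments on short windows. The hard instances satisfy Asm. 1–4 and have no feedback, but we do not claim faithfulness for the links among their context lags.

**Future work** We leave open the exact cost on the boundaries $\delta=\alpha/2$ and $\beta D=1$, and the case of links that weaken as $w$ grows.

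## A. Proofs of the lower bounds

We write $\|\cdot\|$ for the $\ell^1$ norm, $\mu_\pm$ for the positive and negative parts of $\mu$, and $e_i$ for the elementary symmetric polynomials. The operator $\mathsf N$ applies label noise to a signed measure on words.

### A.1. Indistinguishable blocks

**Lemma A.1.** *For integers $J\ge23$ and $k\ge2$, there is a signed measure $\mu$ on $\{0,\dots,Jk^2\}$ that annihilates all polynomials of degree at most $k$ and satisfies*
$$\mu(0)=1,\qquad \|\mu_+\|=\|\mu_-\|\le2,\qquad \sum_n\sqrt n\,\mu_+(n)\le 27/\sqrt J .$$

*Proof.* Let $\omega$ be the monic polynomial with roots $0,1,2J$ and $Jj^2$ for $1\le j\le k$. Put $\mu(x)=\omega'(0)/\omega'(x)$ at these roots. This is a multiple of a divided difference on $k+3$ nodes, so it annihilates the stated polynomials. Its signs alternate, so $\mu(1)<0$. Direct calculation gives
$$|\mu(Jj^2)|=\frac{2\,k!^2}{(k+j)!\,(k-j)!}\cdot\frac1{Jj^2-1}\cdot\frac2{|j^2-2|}\le\frac{16}{Jj^4},$$
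$$|\mu(2J)|=\frac1{2J-1}\prod_{j=1}^k\frac{j^2}{|j^2-2|}\le\frac{1}{2J-1}\cdot\frac{\pi\sqrt2}{|\sin(\pi\sqrt2)|}\le\frac5J .$$
The claims follow from $5+16\sum j^{-4}<23$ and $5\sqrt2+16\sum j^{-3}<27$. $\square$

A **block** is a word of length $m=2rL$, divided into cells $0,\dots,2r-1$ of length $L$. We identify a set of cells with the word that is $1$ exactly on those cells.

Let $\phi(i)=\sin^2(\pi i/2r)$ for $0\le i\le2r$, and $\phi(i)=0$ otherwise. For a set $S\subset\mathbb Z$ of $n\le r$ elements that are pairwise incongruent modulo $r$, put
$$B_n(S)=\binom rn^{-1}\prod_{i\in S}\phi(i),$$
and give all other sets mass zero. Since $\phi$ sums to one on each residue class, $B_n$ is a probability law on blocks. Cell $0$ is always zero.

**Lemma A.2** (Noise hides $\mu$)**.** *Suppose that, for some $s\in(0,1]$,*
$$16e\,(Jk^2)^{1+s}\,r^{-s}\,e^{L\psi(s)}\le k. \tag{1}$$
*Then $Jk^2\le r$ and $\big\|\mathsf N\sum_n\mu(n)B_n\big\|\le2^{2-k}$.*

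*Proof.* The first claim follows from (1) and $k\le Jk^2$. Take expectations under $\mathsf NB_0$. Let $\Lambda_i$ be the likelihood ratio of an all-one cell $i$ against an all-zero cell $i$, so that $\mathbb E\Lambda_i^{1+s}=e^{L\psi(s)}$. The variables
$$u_j=\phi(j)\Lambda_j+\phi(j+r)\Lambda_{j+r}-1,\qquad 0\le j<r,$$
are independent and centered. By convexity, $\mathbb E|u_j|^{1+s}\le e^{L\psi(s)}+1\le2e^{L\psi(s)}$. The density of $\mathsf NB_n$ is
$$\binom rn^{-1}\sum_{|A|=n}\prod_{j\in A}(1+u_j)=\sum_i\frac{\binom ni}{\binom ri}\,e_i(u).$$

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum d_j|^{1+s}\le2\sum\mathbb E|d_j|^{1+s}$ for martingale differences and $0\le s\le1$. Apply it to $e_i(u)=\sum_ju_j\,e_{i-1}(u_0,\dots,u_{j-1})$. Induction on $i$ gives
$$\mathbb E|e_i(u)|^{1+s}\le\binom ri\big(4e^{L\psi(s)}\big)^i .$$

Summing the densities against $\mu$ removes all terms with $i\le k$. For the others, use $\binom ni/\binom ri\le(Jk^2/r)^i$ and $\binom ri\le(er/k)^i$. The norm is then at most
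$$4\sum_{i>k}\left(\frac{4e\,(Jk^2)^{1+s}r^{-s}e^{L\psi(s)}}{k}\right)^{i/(1+s)}\le4\sum_{i>k}2^{-i}=2^{2-k}.\qquad\square$$

Set $\Pi_\pm=\sum_n\mu_\pm(n)B_n/\|\mu_+\|$. These laws have disjoint supports, $\Pi_+(\emptyset)\ge1/2$, and $\|\mathsf N\Pi_+-\mathsf N\Pi_-\|\le2^{2-k}$.

The next lemma lets us work without a clock. A **shape** is a finite set $V\subset\mathbb Z$ with minimum $0$. Define
$$\lambda(V)=2\mu_+(|V|)\max_uB_{|V|}(V+u),\qquad p=\sum_V\lambda(V).$$

**Lemma A.3.** $p\le85/(r\sqrt J)$.

*Proof.* A finitely supported nonnegative sequence has maximum at most half the sum of its absolute increments. Hence
$$\sum_{|V|=n}\max_uB_n(V+u)\le\tfrac12\sum_S|B_n(S+1)-B_n(S)|.$$
The right side is the total variation distance between $B_n$ and its shift. On each residue class, $\sum_i\sqrt{\phi(i)\phi(i+1)}=\cos(\pi/2r)$. The two laws thus have Hellinger affinity $\cos^n(\pi/2r)$, and their distance is at most
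$$\sqrt{1-\cos^{2n}(\pi/2r)}\le\frac{\pi\sqrt n}{2r}.$$
Now apply Lemma A.1. $\square$

### A.2. The context process

Assume $\beta D<1$. Fix $\alpha'\in(0,\alpha)$, $b\in[0,1]$ and a small $\gamma>0$. Set
$$r=\Big\lfloor\frac w{30L}\Big\rfloor,\quad J=\Big\lceil\Big(\frac{6000L}\gamma\Big)^2\Big\rceil,\quad h=\frac\gamma w,\quad a=1-p-h,\quad g=\frac{1-\alpha'}{\alpha'}.$$
For large $w$, we have $m\le w/15$ and $p\le\gamma/w$. Let $s>0$ attain $\rho(\beta)$, and let $k$ be the largest integer satisfying (1). Since $J=O(\log^2w)$,
$$k=w^{\rho(\beta)+o(1)}. \tag{2}$$
For fixed $L$, we have $s=1$ and $k\ge cw^{1/3}$.

**Bursts** A *burst* consists of a *head*, then a block called its *flag*, then $0^{2m}$. A flag in the support of $\Pi_-$ signals *quiet*, and one in the support of $\Pi_+$ signals *busy*. The *mode* is the signal of the last completed flag. Between bursts, the process is *idle*.

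**Ordinary rule** At each idle step, the process does one of three things.

- With probability $a$, it emits $0$.
- With probability $\lambda(V)$, it starts a burst whose *short head* is the block $V$. The flag has law $\Pi_-$ in quiet mode and $\Pi_+$ in busy mode, so the mode is kept.
- With probability $h$, it starts a burst with *long head* $1^{m+G}$, where $G\ge0$ is geometric with mean $g/h$. The flag has law $b\Pi_-+(1-b)\Pi_+$.

Every head starts with $1$, every short head contains a $0$, and every flag starts with $0$. The output therefore parses uniquely from left to right, and the rule defines a law for each symbol given its predecessors.

**Special rule** Let $\mathsf T$ be the ordinary law of the next $5m$ symbols from the idle busy state. Define
$$\mathsf T'=\mathsf T-a^{5m}\Big(\sum_n\mu(n)B_n\Big)\otimes0^{4m}.$$
For a nonempty block $S=V+u$, the word $S0^{4m}$ parses as $uL$ idle zeros, a burst with head $V$ and empty flag, and $m-uL$ idle zeros. It ends in the idle busy state. If $\mu(|S|)>0$, then
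$$\mathsf T(S0^{4m})\ge a^m\lambda(V)\Pi_+(\emptyset)\ge a^{5m}\mu(|S|)B_{|S|}(S).$$
Also, $\mathsf T(0^{5m})=a^{5m}$ and $\mu$ has total mass zero. Hence $\mathsf T'$ is a probability law with $\mathsf T'(0^{5m})=0$.

A *trigger* occurs when the mode is busy and exactly $m$ idle zeros have followed the last burst. At a trigger, the **full process** draws its next $5m$ symbols, a *special stretch*, from $\mathsf T'$. Otherwise it follows the ordinary rule. Bursts have length at least $4m$, so special stretches do not overlap. We start inside a long head, with past $1^w$, and consider only reachable histories. All runs have length at least $L$.

Set $\Theta_t=*$ from the $m$-th symbol of a long head up to, but excluding, the last symbol of its flag. At other times, let $\Theta_t$ be the mode. The laws $\mathsf T$ and $\mathsf T'$ agree on words containing $1^m$. So whenever $\Theta_t$ is not busy, the next symbol follows the ordinary rule.

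**Lemma A.4** (Finite memory)**.** *Both $\Theta_t$ and the conditional law of $C_{t+1}$ are functions of the last $14m\le w-1$ symbols. If $W_t=0^w$, then $\Theta_t$ is quiet.*

*Proof.* Only long heads contain $1^m$, and bursts start exactly at the ones preceded by $0^{2m}$. Thus $\Theta_t=*$ exactly when the last $2m-1$ symbols contain $1^m$. In that case these symbols determine the next law, because $G$ is memoryless.

Otherwise, the last $14m$ symbols locate the current burst, if any, and every flag lying within the last $11m$ symbols. After a busy flag, the next burst starts within $2m+m+5m$ steps, because $\mathsf T'(0^{5m})=0$. Within another $2m$ steps, its flag is complete or $\Theta=*$. In busy mode, the last completed flag therefore lies within the last $11m$ symbols. If no flag lies there, the mode is quiet.

Finally, an ongoing special stretch starts $3m$ steps after a busy flag that lies within the last $9m$ symbols. So its start is also determined. $\square$

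**Lemma A.5** (The special rule is invisible)**.** *Run the ordinary and full processes for $n$ steps from the same history, outside a special stretch. They give the same law to $\Theta$, and their laws of $(\tilde C,\Theta)$ differ by at most $n2^{2-k}$ in $\ell^1$.*

*Proof.* Let $P_t$ use the special rule only at triggers before time $t$. The laws $P_t$ and $P_{t+1}$ differ only after histories with a trigger at $t$. Given such a history, their difference on future symbols is
$$a^{5m}\Big(\sum_j\mu(j)B_j\Big)\otimes0^{4m}\otimes\mathsf R,$$
where $\mathsf R$ is the ordinary law from the idle busy state. Here $\Theta$ is busy throughout the stretch and afterwards depends only on the last factor. The first factor has total mass zero, and its noisy version has norm at most $2^{2-k}$. Sum over $0\le t<n$. $\square$

**Lemma A.6** (Mixing and frequencies)**.** *The chain $W_t$ has a unique stationary law. From any state, its total variation distance to that law after $n$ steps is at most $(1-c_0)^{\lfloor n/4w\rfloor}$, where $c_0=c_0(\gamma,\alpha')>0$. In stationarity,*
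$$\mathbb P(C_t=0)\le\alpha'+O(\gamma),\qquad\mathbb P(I_t=1)\ge b\alpha'-O(\gamma).$$

*Proof.* Any ongoing special stretch ends within $5m$ steps. The path of $\Theta$ determines the long heads, so by Lemma A.5 we may compute their law from then on under the ordinary rule. The following successive events have conditional probabilities bounded below independently of $w$:

1. The current burst, if any, ends within $w$ steps.
2. The next burst has a long head and starts within $w$ further steps.
3. This head has length at least $4w$.

Together they give $W_{t+4w}=1^w$. Doeblin's condition yields the first claim.

Under the ordinary rule, a cycle from the end of one long burst to the end of the next has mean length
$$\frac{a+4mp+4mh+g}h=\frac{1+g+O(\gamma)}h.$$
The long head and the state $*$ each occupy $m+g/h$ steps of it on average. By the renewal–reward theorem, each has frequency $1-\alpha'+O(\gamma)$, and the quiet state has frequency $b\alpha'+O(\gamma)$. Lemma A.5 transfers these frequencies to the full process. This gives the bound on $\mathbb P(C_t=0)$.

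The probability that $\Theta_t$ is quiet while a head or flag is unfinished is at most $2m(p+h)=O(\gamma)$. From any other quiet state, the next $w$ symbols are zeros with probability at least $a^w\ge1-2\gamma$. $\square$

In particular, the autocovariances of $I_t$ and of $C_t$ have absolute sum $O(w)$. So Asm. 3 holds for large $w$.

**Lemma A.7** (Exchanging modes)**.** *Let $\bar\Theta$ be $\Theta$ with quiet and busy exchanged. Over $N$ stationary steps, the law of $(\tilde C,\Theta)$ with parameter $b$ and the law of $(\tilde C,\bar\Theta)$ with parameter $1-b$ have total variation distance at most $6(N+w^2)2^{-k}+o(1)$, uniformly in $N$.*

*Proof.* First run the ordinary rule for $n$ steps from $1^w$. The positions and heads of the bursts are independent of the modes, which are chosen by independent coins at the long bursts. Given positions, heads and coins, $\Theta$ is fixed and the flags are independent. Reversing all coins exchanges $\Pi_+$ and $\Pi_-$ in at most $n$ flags. It therefore changes the law of $\tilde C$ by at most $n2^{2-k}$ in $\ell^1$.

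Two applications of Lemma A.5 give the $\ell^1$ bound $3n2^{2-k}$ for the full process. Take $n=N+w^2$, discard the first $w^2$ steps, and apply Lemma A.6. $\square$

### A.3. Lower bounds in Theorems 5.1 and 5.2

For Thm. 5.1(b), take $2\delta<\alpha'<\alpha$ and $b=1/2$. For small enough $\gamma$, the stationary context satisfies Asm. 1–3. Let $X_t,\eta_t$ be independent standard Gaussians, independent of the context. Define
$$M_1:\ Y_t=\epsilon\,\mathbb 1\{\Theta_t=\text{quiet}\}X_{t-1}+\eta_t,\qquad M_0:\ Y_t=\epsilon\,\mathbb 1\{\Theta_t=\text{busy}\}X_{t-1}+\eta_t .$$
By Lemma A.4, these are SCMs with maximal lag at most $w-1$. They satisfy Asm. 4 with $\theta=\epsilon$ and $\theta=0$, respectively.

The same Markov kernel produces the data of $M_1$ from $(\tilde C,\Theta)$ and the data of $M_0$ from $(\tilde C,\bar\Theta)$. A test with errors at most $1/10$ needs total variation distance at least $4/5$. For large $w$, Lemma A.7 therefore gives
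$$N\ge2^k/10-w^2,$$
and (2) completes the proof.

For Thm. 5.2, take $\delta<\alpha'<\alpha$ and small $\gamma$. With $b=1$, we have $\mathbb P(I_t=1)\ge\delta$. With $b=0$, the mode is never quiet, so $\mathbb P(I_t=1)=0$. Lemma A.7 gives the same bound on $N$. $\square$

## B. Proofs of the upper bounds

### B.1. From weights to tests

Bars denote averages over $n$ consecutive windows, which require $n+w-1$ time steps. Let $\zeta_t=\mathbb E[Z_t\mid\mathcal G_t]$. The $Z_t-\zeta_t$ are martingale differences with variance at most one. On $\{I_t=1\}$,
$$\zeta_t=2\Phi(\theta|X_{t-1}|)-1,$$
where $\Phi$ is the standard normal distribution function. Thus $\overline{I\zeta}=0$ if $\theta=0$.

Put $\kappa=\frac\delta2\big(2\Phi(\epsilon\delta/200)-1\big)$. By Markov's inequality, the share of times with $|X_{t-1}|<\delta/200$ exceeds $\delta/4$ with probability at most $0.02$. By Asm. 3, $\mathbb P(\bar I<3\delta/4)\le0.02$ once $n\ge800w^2/\delta^2$. For such $n$,
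$$|\theta|\ge\epsilon\quad\Longrightarrow\quad\mathbb P\big(|\overline{I\zeta}|\ge\kappa\big)\ge0.96. \tag{3}$$

**Lemma B.1.** *Let $H_t$ be computed from the labels in window $t$ and fresh randomness. Suppose that $|H_t|\le M$ and*
$$\mathbb E\big|\mathbb E[H_t\mid W_t]-I_t\big|\le\kappa/100 .$$
*Then $O(w^2+wM^2)$ steps suffice for the tests of Def. 2.1 and Thm. 5.2.*

*Proof.* Given the true trajectory, weights at distance at least $w$ are independent. Therefore
$$\mathbb E\big|\overline{HZ}-\overline{I\zeta}\big|\le M\sqrt{2w/n}+\kappa/100+n^{-1/2}.$$
This is at most $\kappa/40$ for a suitable $n=O(w^2+wM^2)$. Report a link if $|\overline{HZ}|\ge\kappa/2$. By Markov's inequality and (3), each error probability is at most $0.09$. For Thm. 5.2, replace $Z_t$ and $\zeta_t$ by $1$. $\square$

With exact labels, the same proof applies to $H_t=I_t$.

### B.2. The exponent $\rho(\beta)$

Let $s$ attain $\rho=\rho(\beta)$, and define
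$$a_1=\beta\big(s\psi'(s)-\psi(s)\big),\qquad a_2=\tfrac13\big(1+a_1-\beta\psi'(s)\big).$$

**Lemma B.2.** $\max(a_1,a_2)\le\rho$.

*Proof.* We have $(1+2s)\rho=(1-s)a_1+3sa_2$. The function maximized in $\rho$ has derivative $3(a_2-a_1)/(1+2s)^2$ at $s$. If $0<s<1$, then $a_1=a_2=\rho$. If $s=1$, then $a_1\le a_2=\rho$. If $s=0$, then $a_2\le a_1=\rho$. $\square$

**The polynomial** Fix $\rho'\in(\rho,1/2)$, and put $\gamma=\kappa/300$ and $n_0=\lceil w^{2\rho'}\rceil$. With $T_k$ the Chebyshev polynomial, let
$$q(x)=T_k\Big(\frac{n_0+1-2x}{n_0-1}\Big)\Big/T_k\Big(\frac{n_0+1}{n_0-1}\Big).$$
The denominator is at least $\frac12(1+2/\sqrt{n_0})^k$. So some $k=O(\sqrt{n_0})$ gives $|q|\le\gamma$ on $[1,n_0]$. Moreover, $q(0)=1$ and $|q|\le(2w)^k$ on $[0,w]$.

Write $q(x)=\sum_{j\le k}c_j\binom xj$. The $c_j$ are finite differences of $q$ at $0$, and $k\le n_0$ for large $w$, so $|c_j|\le2^j$. Step 4 of Alg. 1 returns $\sum_jc_je_j$, evaluated at the $\hat C_i$ outside the probes. This has mean $q(n')$ and absolute value $w^{O(k)}$. Given the probes and the true window, it is independent of step 3.

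**The probes** Take $y=(1-\Delta)^{1+s}\Delta^{-s}e^{-\psi(s)}\ge1-\Delta$. The binary divergences are
$$\mathrm{KL}(y\|1-\Delta)=s\psi'(s)-\psi(s),\qquad\mathrm{KL}(y\|\Delta)=\mathrm{KL}(y\|1-\Delta)+\psi'(s).$$
Let $\nu_1$ be the firing probability of an all-one interval. Binomial large deviations give
$$\nu_1=w^{-a_1+o(1)},\qquad\nu_0\le w^{-a_1-\beta\psi'(s)+o(1)} .$$
For $\beta=0$, the first estimate follows from $\nu_1\ge(1-\Delta)^L$. Every probe fires with probability at least $\nu_0$. A firing pattern has more ones than zeros, so $\nu_0\le\nu_1\Delta/(1-\Delta)$.

Set
$$n_1=\frac{\gamma n_0}{16L^3},\qquad d=\frac{n_1(\nu_1-\nu_0)}2,\qquad\Gamma=\frac{d^2}{2w\nu_0+4d}.$$
By Lemma B.2,
$$\Gamma\ge w^{\min(2\rho'-a_1,\;4\rho'-3a_2)-o(1)}\ge w^{2\rho'-\rho-o(1)},$$
so $\Gamma/(k\log w)\to\infty$.

**The bias** Fix a true window $x$ allowed by Asm. 2, with $|x|$ ones. We distinguish three cases.

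*Case 1: $|x|=0$.* By Bernstein's inequality, step 3 rejects with probability at most $e^{-\Gamma}$. Hence $\mathbb E[H\mid x]=1-o(1)$.

*Case 2: $1\le|x|\le n_0$.* A given position lies in a probe with probability at most $\gamma$. Thus $\mathbb P(n'=0)\le\gamma$ and $|\mathbb E[H\mid x]|\le2\gamma$.

*Case 3: $|x|>n_0$.* Only runs cut by the ends of the window can be shorter than $L$. So $x$ contains at least $n_0/(2L)$ all-one intervals of length $L$. Among them, choose at least $n_0/(4L^2)$ whose starts are at least $2L$ apart. These become probes independently, each with probability at least $\gamma/(2L)$. By Chernoff's bound, at least $n_1$ do so, except with probability $e^{-n_1/4}\le e^{-\Gamma}$.

In that event, the number of firing probes stochastically dominates a sum of independent Bernoulli variables with mean $R\nu_0+2d$. The window then passes step 3 with probability at most $e^{-\Gamma}$. Hence
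$$|\mathbb E[H\mid x]|\le2e^{-\Gamma}(2w)^k=o(1).$$

Lemma B.1 now applies with $M=w^{O(k)}=\exp(w^{\rho'+o(1)})$. Since $\rho'>\rho$ was arbitrary, this proves the upper bounds $\exp(w^{\rho+o(1)})$ in both theorems. $\square$

### B.3. Long runs

Occurrences of the word $10^j$ cannot overlap. By stationarity, it occurs at a given position with probability at most $1/j$. The same holds for $0^j1$.

Let $\beta D>1$, and choose $y\in(\Delta,1-\Delta)$ with $\beta\,\mathrm{KL}(y\|\Delta)>1$. Put $H_t=1$ if no interval of length $L$ in the window has at least $yL$ labels equal to $1$, and $H_t=0$ otherwise.

If $W_t=0^w$, then $\mathbb P(H_t=0\mid W_t)\le we^{-L\,\mathrm{KL}(y\|\Delta)}=o(1)$. If $W_t$ contains $1^L$, then $\mathbb P(H_t=1\mid W_t)=o(1)$ by the law of large numbers. Every other window contains $10^{w-2L}$ or $0^{w-2L}1$ at one of $2L$ specified positions. Such windows have total probability at most $2L/(w-2L)=o(1)$.

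Lemma B.1 with $M=1$ gives $O(w^2)$ in both theorems. $\square$

### B.4. A majority of constant windows

Let $\delta>\alpha/2$. Choose $\xi>0$ so small that
$$\frac{\alpha+\xi}{1-2\xi}-\delta+3\xi<\frac\alpha2<\delta-2\xi,$$
and put $z=2\Phi(\epsilon\xi/100)-1$. Divide time into segments of length $\ell=\lfloor\sqrt w\rfloor$. *Count* a segment if its average of $\hat C$ is at most $\xi$ and its average of $Z$ has absolute value at most $z/4$. Report $\theta=0$ exactly when the counted share exceeds $\alpha/2$.

Call a segment *exceptional* if any of the following holds:

1. $I_t$ is not constant on it.
2. Its averages of $\hat C$ and $C$ differ by more than $\xi$.
3. Its averages of $Z$ and $\zeta$ differ by at least $z/4$.
4. More than half of its times have $|X_{t-1}|<\xi/100$.

The first event has probability at most $2\ell/w$, by the word bound in App. B.3. The next two have probability $O(1/\ell)$, and the last has probability at most $\xi/50$. Take $n$ to be a multiple of $\ell$ of order $w^2$, with a large enough constant. By Markov's inequality and Asm. 3, with probability at least $0.9$ the exceptional share is at most $\xi$, $\bar I\ge\delta-\xi$, and $1-\bar C\le\alpha+\xi$.

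On this event, the non-exceptional segments with $I\equiv1$ have share at least $\delta-2\xi$. If $\theta=0$, all of them are counted, so the test is correct.

If $|\theta|\ge\epsilon$, none of them is counted, because their average of $\zeta$ has absolute value at least $z/2$. Both these segments and the non-exceptional counted segments have average $C$ at most $2\xi$. Segments with that property have share at most $(\alpha+\xi)/(1-2\xi)$. The counted share is therefore at most
$$\frac{\alpha+\xi}{1-2\xi}-(\delta-2\xi)+\xi<\frac\alpha2 .$$
This completes the proof of Thm. 5.1. $\square$

### B.5. Proof of Proposition 5.3

For $0\le i,j<w$, define
$$U_{ij}=\frac1n\sum_tZ_t\prod_{l\in\{i,j\}}(1-\hat C_{t-l}),\qquad V_{ij}=\frac1n\sum_t\zeta_t\,\mathbb 1\{C_{t-i}=C_{t-j}=0\}.$$
Each summand of $U_{ij}$ shares labels with at most two others. Together with the martingale bound, this gives $\mathbb E(U_{ij}-V_{ij})^2=O(1/n)$. By Chebyshev's inequality and a union bound, a suitable $n=O(w^2)$ makes all these differences smaller than $\kappa/2$ with probability at least $0.95$.

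If $\theta=f(0)=0$, then $V_{\tau j}=0$ for all $j$. If $|\theta|\ge\epsilon$, all nonzero summands of $V_{i\tau}$ have the sign of $\theta$, so $|V_{i\tau}|\ge|\overline{I\zeta}|$ for all $i$. By (3), reporting a link when $\min_i\max_j|U_{ij}|\ge\kappa/2$ has error probability at most $0.09$. $\square$
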